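\documentclass[envcountsect,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{booktabs}

\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\size}{\mathit{size}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Splitting the vote: how small can roles make an ATL model of an election?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Concurrent game structures with roles save space by placing
  interchangeable agents in a common role. We ask whether such agents
  should be kept together when a model only has to be correct up to
  \acro{atl} equivalence. For plurality elections with $n$ voters and
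  $3\le m\le n$ candidates, we determine the size of the smallest
  equivalent structure with at most $r$ roles, for every $r$, up to a
  constant factor in the exponent. When $m=n$, a single role and one
  role per voter both require $2^{\Omega(n)}$ transitions. The minimum
  is $2^{\Theta(n^{2/3}\log n)}$, and reaching it takes
  $\Omega(n^{2/3})$ roles. The upper bound combines proxy voting with
  polynomial codes, and the lower bound uses the Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\acro{atl}) \cite{AHK02} describes
what coalitions of agents can bring about. Its standard models,
concurrent game structures (\acro{cgs}), list a transition for every
tuple of actions, and so become very large when there are many agents.
Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen \cite{DKPP12,PDKP13}
responded with concurrent game structures with \emph{roles}
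(\acro{rcgs}). Here a transition depends only on how many agents of
each role choose each action. Their most striking example is an
election in which $n$ trains vote on which of them may ask to enter a
tunnel. Giving the trains one role brings the number of transitions
at the election down from $n^n$ to $\binom{2n-1}{n}$, which is still
about $4^n$.

It may seem that roles have nothing more to offer here, since all the
trains already share one. Indeed, for a fixed transition function the
best choice is to have as few roles as possible
\cite[Section~4.1]{DKPP12}. But formulas do not see the transition
function. They see only what coalitions can enforce. This leads to our
question: \emph{if we only have to preserve the truth of \acro{atl}
  formulas, how many roles should identical agents be given?}

We answer it for plurality elections with $n$ voters and $m$
candidates, $3\le m\le n$. The smallest equivalent \acro{rcgs} with at
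most $r$ roles has
\begin{equation}\label{eq:T}
  \Bigl(1+\frac nT\Bigr)^{\Theta(T)}\text{ transitions, where }\quad
  T=\min\Bigl\{m,\ \max\Bigl\{\frac{n^2}{r^3},\ \frac{n}{\sqrt r},\ n^{2/3}\Bigr\}\Bigr\},
\end{equation}
and the implied constants are absolute (Theorem~\ref{thm:main}). For
the election among the trains, where $m=n$, the size remains
exponential with up to $n^{1/3}$ roles. It then falls, and reaches
$2^{\Theta(n^{2/3}\log n)}$ at about $n^{2/3}$ roles. With one role
for each voter it is exponential again. So the smallest models of this
perfectly symmetric system must treat its agents asymmetrically. To
our knowledge, no equivalent model of subexponential size was known,
and no lower bound for equivalent models had been given.

We proceed in four steps. Section~\ref{sec:elections} fixes the
semantics and describes the powers of coalitions in an election.
Section~\ref{sec:equiv} builds equivalent structures with several
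roles. Section~\ref{sec:size} proves the lower bound and shows that
the two match, and Section~\ref{sec:concl} discusses earlier work and
open questions.

\section{Elections in role-based semantics}
\label{sec:elections}

We use the language of \acro{atl}, with Boolean connectives and the
operators $\catld A\bigcirc\phi$, $\catld A\Box\phi$ and
$\catld A\phi\,\mathcal U\psi$. We write $[n]=\{1,\dots,n\}$ and let
$\Nat$ include $0$. For $v,v'\in\Nat^a$, the sum of the entries of $v$
is $|v|$, and $v\wedge v'$ and $v\vee v'$ are the componentwise
minimum and maximum. We call $|v\wedge v'|$ the \emph{overlap} of $v$
and $v'$.

\subsection{Structures with roles}

\begin{definition}[\cite{DKPP12}]
  An \acro{rcgs} $S$ has agents $[n]$, a finite set of states labelled
  with propositional letters, and a finite set of roles. At each state
  $q$:
  \begin{itemize}
  \item Every agent belongs to exactly one role. Role $\rho$ has
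    $n_\rho\ge0$ agents and $a_\rho\ge1$ actions, and both numbers may
    depend on $q$.
  \item For a coalition $A\subseteq[n]$, an \emph{$A$-profile} is a
    tuple $F=(v_\rho)_\rho$ of \emph{votes} $v_\rho\in\Nat^{a_\rho}$,
    where $|v_\rho|$ is the number of members of $A$ in role $\rho$.
    The $[n]$-profiles are called \emph{complete}, and they form the
    set $P(q)$.
  \item A transition function assigns a state $\delta(q,P)$ to every
    $P\in P(q)$.
  \end{itemize}
  The \emph{size} of $S$ is $|S|=\sum_q|P(q)|$, where
  $|P(q)|=\prod_\rho\binom{n_\rho+a_\rho-1}{a_\rho-1}$.
\end{definition}

A \acro{cgs} is the special case with one agent in each role. A
profile $P$ \emph{extends} $F$ if $F\le P$ componentwise. A profile
$F$ \emph{enforces} a set $X$ of states at $q$ if $\delta(q,P)\in X$
for every complete $P\ge F$. A coalition $A$ \emph{can enforce} $X$ if
some $A$-profile enforces it.

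The formula $\catld A\bigcirc\phi$ holds at $q$ iff $A$ can enforce
the set of states satisfying $\phi$. The other two operators are the
usual fixed points of this one \cite{AHK02,DKPP12}. Hence two
structures with the same agents, states, labelling and enforceable
sets satisfy the same formulas at every state. In general, we call
states of two structures over the same agents \emph{equivalent} if
they satisfy the same \acro{atl} formulas.

Two profiles $(v_\rho)_\rho$ and $(v'_\rho)_\rho$ are
\emph{compatible} if some complete profile extends both. This happens
iff $|v_\rho\vee v'_\rho|\le n_\rho$ for all $\rho$, that is, iff
\begin{equation}\label{eq:compat}
  |v_\rho\wedge v'_\rho|\ \ge\ |v_\rho|+|v'_\rho|-n_\rho
  \qquad\text{for every role }\rho .
\end{equation}
They are \emph{disjoint} if their overlap is $0$ in every role.

\subsection{The election}

From now on we assume $3\le m\le n$.

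\begin{definition}
  The structure $E_{n,m}$ has agents $[n]$, one role, and states
  $q_0,\dots,q_m$, where $q_z$ is labelled by the single letter $p_z$.
  At $q_0$ the actions are the \emph{candidates} $z\in[m]$. If $z$
  gets more votes than every other candidate, the next state is $q_z$.
  If there is a tie for first place, it is $q_0$. Every other state
  has one action and loops.

  We write $\size(n,m,r)$ for the least size of an \acro{rcgs} that
  has at most $r$ roles and a state equivalent to $q_0$ in $E_{n,m}$.
\end{definition}

We refer to $q_z$ as \emph{outcome} $z$, so outcome $0$ is the tie.

\begin{example}\label{ex:trains}
  The ``autonomous trains'' model of \cite{DKPP12} starts with the
  election $E_{n,n}$. It also has a controller, who has only one
  action during the election, and polynomially many further
  transitions describing what happens afterwards. Remark~\ref{rem:trains}
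  shows that these additions do not affect its minimum size, in the
  sense of our bounds.
\end{example}

Four conditions capture everything that \acro{atl} can say about the
election.

\begin{lemma}\label{lem:powers}
  Let $S$ have the agents, states and labelling of $E_{n,m}$, with
  $q_1,\dots,q_m$ looping. Suppose that at $q_0$:
  \begin{description}
  \item[\normalfont(E1)] every coalition of more than $n/2$ agents can
    enforce $\{z\}$, for each $z\in[m]$;
  \item[\normalfont(E2)] every coalition of exactly $n/2$ agents can
    enforce $\{0,z\}$, for each $z\in[m]$;
  \item[\normalfont(E3)] every profile of $\lfloor n/2\rfloor$ agents
    has a complete extension with outcome $0$;
  \item[\normalfont(E4)] every profile of $n-1$ agents has a complete
    extension with outcome in $[m]$.
  \end{description}
  Then every coalition can enforce the same sets in $S$ as in
  $E_{n,m}$. In particular, the two states $q_0$ are equivalent.
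\end{lemma}

\begin{proof}
  We first show that the conditions determine the enforceable sets.
  Suppose that $A$ can enforce $X$, so that $X\neq\emptyset$. If
  $|A|<n$, then $X$ contains a candidate by (E4). If $|A|\le n/2$,
  then $0\in X$ by (E3). If $|A|<n/2$, then $X$ contains all
  candidates, by (E1) for the complement of $A$. Conversely, let $X$
  be a non-empty set meeting these three requirements. Then $A$ can
  enforce it: trivially if $|A|<n/2$, by (E2) if $|A|=n/2$, and by
  (E1) if $|A|>n/2$ and $X$ contains a candidate. The remaining case
  is $A=[n]$ and $X=\{0\}$, which (E3) covers.

  It remains to check the conditions in $E_{n,m}$. For (E1) and (E2)
  the coalition votes for $z$. For (E4) the last agent votes for a
  leading candidate. For (E3), number the candidates so that the given
  vote satisfies $v(1)\ge v(2)\ge\cdots$. Of the $\lceil n/2\rceil$
  remaining agents, let $v(1)-v(2)$ vote for candidate $2$, and let
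  $y$ be the number still left. Give $\lfloor y/2\rfloor$ more votes
  to each of candidates $1$ and $2$, and the last vote, if any, to
  candidate $3$. This is a tie unless $y=1$ and $v(3)=v(1)$. But
  $v(3)=v(1)$ implies $y=\lceil n/2\rceil\ge2$.\qed
\end{proof}

With a single role, the obvious model cannot be improved.

\begin{proposition}\label{prop:onerole}
  $\size(n,m,1)=|E_{n,m}|=\binom{n+m-1}{n}+m$.
\end{proposition}

\begin{proof}
  Consider an equivalent state in a structure with one role. Each of
  its successors satisfies exactly one of $p_0,\dots,p_m$, since
  \acro{atl} can express this. For $z\in[m]$, take a vote $v_z$ of
  $\lceil n/2\rceil$ agents that enforces $p_z$ if $n$ is odd, and
  $p_0\vee p_z$ if $n$ is even. Suppose that $v_z$ and $v_{z'}$ use a
  common action, where $z\ne z'$. For odd $n$ we get
  $|v_z\vee v_{z'}|\le n$, so some successor satisfies both $p_z$ and
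  $p_{z'}$. For even $n$ we get $|v_z\vee v_{z'}|\le n-1$, so $n-1$
  agents can enforce $p_0$. Both are impossible, and hence there are
  at least $m$ actions. The letters $p_1,\dots,p_m$ require $m$
  further states.\qed
\end{proof}

\section{Equivalent structures with several roles}
\label{sec:equiv}

We now replace plurality by a different protocol that gives all
coalitions the same powers. Put $h=\lceil n/2\rceil$.

\begin{example}\label{ex:idea}
  Here is the idea, informally, for $m=n$. We give $c$ agents a role
  each and call them the \emph{committee}. Everybody else belongs to
  one large role, the \emph{crowd}. Committee members vote for
  candidates directly, which contributes a factor of about $n^c$ to
  the size.

  If a majority includes a committee member, its members in the crowd
  need not name a candidate. They name that member as their proxy, and
  $c$ actions suffice for this. If a majority avoids the committee, it
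  exceeds half of the crowd by about $c/2$ agents. By
  \eqref{eq:compat}, votes for different candidates may then overlap
  in almost $c$ places and still be incompatible. So the majority can
  spell out its candidate in an error-correcting code, using about
  $(n/c)^2$ actions. The two costs balance at $c=n^{2/3}$.
\end{example}

We first isolate what such a protocol has to achieve.

\begin{definition}
  Fix a division of the agents into roles, and a set of actions for
  each role. A \emph{separating system} assigns an $A$-profile
  $F_{A,z}$ to every coalition $A$ of $h$ agents and every $z\in[m]$,
  so that for $z\ne z'$ any two compatible profiles $F_{A,z}$ and
  $F_{A',z'}$ are disjoint.
\end{definition}

\begin{lemma}\label{lem:system}
  Given a separating system, add two new actions to every role. With
  these roles and actions at $q_0$, there is a transition function
  satisfying {\normalfont(E1)--(E4)}.
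\end{lemma}

\begin{proof}
  Call the new actions $\bot_0$ and $\bot_1$, and call them
  \emph{blank}. By \eqref{eq:compat}, adding them does not change
  which of the profiles $F_{A,z}$ are compatible. For a complete
  profile $P$, let $Z(P)=\{z\mid F_{A,z}\le P\text{ for some }A\}$.
  The outcome of $P$ is
  \begin{itemize}
  \item $z$, if $Z(P)=\{z\}$;
  \item $0$, if $|Z(P)|\ge2$;
  \item the total number of votes for $\bot_1$ modulo $2$, if
    $Z(P)=\emptyset$.
  \end{itemize}
  If $|Z(P)|\ge2$, then $P$ extends two disjoint profiles of $h$
  non-blank votes each. This is possible only if $n$ is even and $P$
  has no blank vote.

  For (E1), a subcoalition $A$ of $h$ agents plays $F_{A,z}$ and the
  other members vote blank. Either $n$ is odd or there is a blank
  vote, so $Z(P)=\{z\}$ for every complete extension $P$. For (E2),
  the coalition $A$ plays $F_{A,z}$.

  For (E3), let $F$ be a $B$-profile with $|B|=\lfloor n/2\rfloor$. If
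  $F=F_{A,z}$ for some $A$ and $z$, then $n$ is even. We add
  $F_{[n]\setminus B,z'}$ with $z'\neq z$ and get outcome $0$.
  Otherwise we complete $F$ with blank votes. Then $Z(P)=\emptyset$,
  because $F$ has at most $h$ votes, and we can choose the blanks so
  that the parity is even.

  For (E4), the last agent votes blank. Then $|Z(P)|\le1$, and $Z(P)$
  does not depend on which blank is used. We choose the one that makes
  the parity odd.\qed
\end{proof}

When few roles are allowed the committee must be small, and it then
pays to have several crowds.

\begin{lemma}\label{lem:construction}
  Let $1\le c<n$ and $g\ge1$ be integers, let $s=\lceil n/g\rceil$,
  and let $w$ be a prime power such that
  \begin{equation}\label{eq:conditions}
    w^2\ge g,\qquad w^5\ge m,\qquad c\ge25\lceil s/w\rceil .
  \end{equation}
  Then there is a separating system with $c$ roles that have one agent
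  and $m$ actions each, and $g$ further roles that have $c+2w^2$
  actions each.
\end{lemma}

\begin{proof}
  The agents in $[c]$ form the committee. Each has a role of its own,
  whose actions are the candidates. Divide the other agents into $g$
  crowds, of sizes $n_1,\dots,n_g\le s$. A crowd has three disjoint
  kinds of action:
  \begin{itemize}
  \item a \emph{proxy} action for each $i\in[c]$;
  \item a \emph{short} action for each element of the field
    $\Field_{w^2}$;
  \item a \emph{long} action for each pair in
    $\Field_w\times\Field_w$.
  \end{itemize}
  By \eqref{eq:conditions} we can choose distinct points
  $\xi_1,\dots,\xi_g\in\Field_{w^2}$ and distinct polynomials
  $f_1,\dots,f_m$ over $\Field_w$ of degree at most $4$. Two of the
  polynomials agree on at most $4$ points of
  $\Field_{w^2}\supseteq\Field_w$. Put $\theta=5\lceil s/w\rceil$, so
  that $c\ge5\theta$.

  We define $F_{A,z}$ as follows. If $A$ meets the committee, its
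  committee members vote for $z$, and all its other members choose the
  proxy $\min A$. If $A$ avoids the committee, let $t_j$ be its number
  of members in crowd $j$.
  \begin{itemize}
  \item If $2t_j-n_j<\theta$, they all choose the short action
    $f_z(\xi_j)$.
  \item If $2t_j-n_j\ge\theta$, they are spread in a fixed way over
    the $w$ long actions $(x,f_z(x))$, $x\in\Field_w$, with at most
    $\lceil s/w\rceil$ on each.
  \end{itemize}

  Suppose that $F_{A,z}$ and $F_{A',z'}$ are compatible and
  $z\ne z'$. If both coalitions meet the committee, they have no
  committee member in common, since that agent cannot vote for both
  $z$ and $z'$. So their proxies differ and the profiles are disjoint.
  If exactly one of them meets the committee, the profiles use
  different kinds of action and are again disjoint.

  Finally, we show that the two coalitions cannot both avoid the
  committee. Suppose they do, let $t'_j$ count the members of $A'$ in
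  crowd $j$, and put $D_j=t_j+t'_j-n_j$. By \eqref{eq:compat}, the
  overlap in crowd $j$ is at least $D_j$. If both votes in crowd $j$
  were long, we would have $D_j\ge\theta$ and an overlap of at most
  $4\lceil s/w\rceil<\theta$, so this does not occur. Hence $D_j>0$ is
  possible only if both votes are short and $f_z(\xi_j)=f_{z'}(\xi_j)$.
  There are at most four such crowds, and each has $D_j<\theta$. Thus
  $\sum_jD_j\le4\theta<c$. But $\sum_jD_j=2h-(n-c)\ge c$, a
  contradiction.\qed
\end{proof}

\section{The size of models}
\label{sec:size}

Our lower bound needs much less than equivalence with $E_{n,m}$.

\begin{definition}
  A state $q$ of an \acro{rcgs} with $n$ agents is an
  \emph{$m$-majority state} if there are pairwise disjoint sets of
  states $X_1,\dots,X_m$ such that, for each $z\in[m]$, a coalition
  can enforce $X_z$ at $q$ iff it has more than $n/2$ members.
\end{definition}

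Every state $q$ equivalent to $q_0$ in $E_{n,m}$ is an $m$-majority
state. To see this, let $X_z$ consist of the successors of $q$ that
satisfy $p_z$, and use the formulas $\catld A\bigcirc p_z$ and
$\catld\emptyset\bigcirc\neg(p_z\wedge p_{z'})$.

\subsection{How many agents fit in a role}

We use two classical results about the unit sphere
$\Sphere^D\subseteq\Real^{D+1}$; see \cite[Theorem~2.1.1 and
Lemma~3.5.1]{Mat03}.
\begin{description}
\item[Borsuk--Ulam theorem.] For every continuous map
  $\Phi:\Sphere^D\to\Real^D$ there is a point $x$ with
  $\Phi(x)=\Phi(-x)$.
\item[Gale's lemma.] For all $D\ge0$ and $b\ge1$ there are $2b+D$
  points of $\Sphere^D$ such that every open hemisphere contains at
  least $b$ of them.
\end{description}
The next lemma is the core of the lower bound. It says that a role
with $a$ actions, where $a$ is below about $m/2$, can hold only
$O(a^{3/2})$ agents, however the other roles are designed.

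\begin{lemma}\label{lem:capacity}
  Let $q$ be an $m$-majority state with at most $r$ non-empty roles,
  and let role $\rho$ have $s\ge1$ agents and $a$ actions at $q$. Then
  $a\ge2$, and
  \[
    m\le2a+1\qquad\text{or}\qquad s^2\le8a\cdot\min\{r+1,\,2a+3\}^2 .
  \]
\end{lemma}

\begin{proof}
  Put $k=\lfloor n/2\rfloor+1$. Suppose that $a=1$, and take a
  coalition of $k$ agents that includes an agent of role $\rho$. That
  agent has no choice to make, so the other $k-1$ can enforce $X_1$
  alone. This is a contradiction, and so $a\ge2$.

  Now assume $m\ge2a+2$. Let $O$ be the set of roles other than $\rho$
  that have an odd number of agents, and put
  \[
    o=|O|,\qquad b=\max\{0,\lfloor o/2\rfloor-a\},\qquad d=(2k-n)+(o-2b).
  \]
  We have $2k-n\in\{1,2\}$ and $0\le o-2b\le\min\{r-1,2a+1\}$, so
  $1\le d\le\min\{r+1,2a+3\}$. It is enough to prove $s^2\le8ad^2$.
  This is clear if $d>s$, so we assume $d\le s$. Since
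  $n-s\equiv o\pmod 2$, the number $t=(s+d)/2$ is an integer, and
  $s/2\le t\le s$.

  \smallskip\noindent\emph{Majorities that can clash only in $\rho$.}
  For each $B\subseteq O$ with $|B|=b$, choose a coalition $A_B$ that
  has $t$ agents in role $\rho$, has $\lceil n_i/2\rceil$ agents in
  each role $i\in B$, and has $\lfloor n_i/2\rfloor$ agents in every
  other role $i$. Then
  \[
    |A_B|=\frac{s+d}2+\frac{n-s-o}2+b=k .
  \]
  So for each $z\in[m]$ some $A_B$-profile enforces $X_z$. Fix one,
  and let $v_{B,z}\in\Nat^a$ be its vote in role $\rho$.

  Call $(B,z)$ and $(B',z')$ \emph{opposed} if $B\cap B'=\emptyset$
  and $z\ne z'$. The profiles of opposed pairs enforce disjoint sets,
  so they are incompatible. In any role $i\ne\rho$, the two coalitions
  have at most $n_i$ members between them, and \eqref{eq:compat} holds
  there. It must therefore fail in $\rho$:
  \begin{equation}\label{eq:overlap}
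    |v_{B,z}\wedge v_{B',z'}|<2t-s=d\qquad\text{for opposed pairs.}
  \end{equation}

  \smallskip\noindent\emph{From votes to almost orthogonal vectors.}
  We turn each $v=v_{B,z}$ into a probability vector
  $\mu_{B,z}\in\Real^a\times\Real^a$. If $v(j)\ge d$ for some action
  $j$, we choose one such $j$ and put $\mu_{B,z}=(e_j,0)$, where $e_j$
  is the $j$-th unit vector. Otherwise we put $\mu_{B,z}=(0,v/t)$. We
  claim that
  \begin{equation}\label{eq:inner}
    \ip{\mu_{B,z}}{\mu_{B',z'}}\le d^2/t^2\qquad\text{for opposed pairs.}
  \end{equation}
  If both vectors are of the first type, the chosen actions differ by
  \eqref{eq:overlap}, and the product is $0$. It is also $0$ if the
  types differ. If both are of the second type, all entries of the two
  votes $v,v'$ are below $d$, so
  $\sum_jv(j)v'(j)\le d\,|v\wedge v'|\le d^2$.

  \smallskip\noindent\emph{Two averages coincide.} Since $m\ge2a+2$,
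  Gale's lemma gives points $u_1,\dots,u_m\in\Sphere^{2a}$ such that
  every open hemisphere contains at least one of them. If $b\ge1$,
  then $o\ge2b+2a$, so it also gives points $y_i\in\Sphere^{2a}$ for
  $i\in O$ such that every open hemisphere contains at least $b$ of
  them. For $x\in\Sphere^{2a}$ define
  \[
    \lambda_{B,z}(x)=\max\{0,\ip x{u_z}\}\prod_{i\in B}\max\{0,\ip x{y_i}\},
    \qquad
    \Phi(x)=\frac{\sum_{B,z}\lambda_{B,z}(x)\,\mu_{B,z}}{\sum_{B,z}\lambda_{B,z}(x)} .
  \]
  When $b=0$ the only set $B$ is empty and the product is $1$. The
  denominator is always positive by the choice of points, so
  $\Phi:\Sphere^{2a}\to\Real^{2a}$ is continuous. By the Borsuk--Ulam
  theorem, $\Phi(x)=\Phi(-x)=\mu$ for some $x$ and some probability
  vector $\mu$.

  If $\lambda_{B,z}(x)>0$ and $\lambda_{B',z'}(-x)>0$, then $(B,z)$
  and $(B',z')$ are opposed, because the open hemispheres around $x$
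  and $-x$ are disjoint. Thus $\ip{\Phi(x)}{\Phi(-x)}$ is an average
  of products covered by \eqref{eq:inner}. Together with the
  Cauchy--Schwarz inequality, this gives
  \[
    \frac1{2a}\le\ip\mu\mu=\ip{\Phi(x)}{\Phi(-x)}\le\frac{d^2}{t^2}\le\frac{4d^2}{s^2},
  \]
  as required.\qed
\end{proof}

To pass from actions to transitions we use the estimates
\begin{equation}\label{eq:binom}
  (1+N/j)^j\le\binom{N+j}{j}\le e^j(1+N/j)^j\qquad(N,j\ge1),
\end{equation}
and the fact that $(1+N/x)^x$ increases with $x>0$. Let $T$ be as in
\eqref{eq:T}, and note that $1\le T\le n$.

\begin{lemma}\label{lem:lower}
  If $q$ is an $m$-majority state with at most $r$ non-empty roles,
  then $|P(q)|\ge(1+n/T)^{T/256}$.
\end{lemma}

\begin{proof}
  Call a role \emph{large} if it has at least $n/(2r)$ agents. The
  large roles contain at least $n/2$ agents in all. Consider a large
  role with $s$ agents and $a$ actions. We claim that
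  $a/s\ge T/(64n)$.

  If $m\le2a+1$, then $a\ge m/3\ge T/3$, and the claim follows from
  $s\le n$. Otherwise Lemma~\ref{lem:capacity} gives
  $s^2\le32ar^2$ and $s^2\le200a^3$. The first inequality, the second,
  and their product yield, respectively,
  \[
    \frac as\ge\frac{s}{32r^2}\ge\frac n{64r^3},\qquad
    \frac as\ge\frac1{6s^{1/3}}\ge\frac1{6n^{1/3}},\qquad
    \frac as\ge\frac1{9\sqrt r}.
  \]
  This proves the claim. As $a\ge2$, we get $a-1\ge sT/(128n)$. By
  \eqref{eq:binom}, the number of complete votes of the role is
  \[
    \binom{s+a-1}{a-1}\ge\Bigl(1+\frac s{a-1}\Bigr)^{a-1}
    \ge\Bigl(1+\frac nT\Bigr)^{sT/(128n)} .
  \]
  Multiplying over the large roles completes the proof.\qed
\end{proof}

\subsection{The smallest equivalent structure}

\begin{theorem}\label{thm:main}
  There is an absolute constant $K$ such that for all integers
  $3\le m\le n$ and $r\ge1$,
  \[
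    \Bigl(1+\frac nT\Bigr)^{T/256}\le\size(n,m,r)\le\Bigl(1+\frac nT\Bigr)^{KT},
  \]
  where $T=\min\{m,\max\{n^2/r^3,\,n/\sqrt r,\,n^{2/3}\}\}$. The upper
  bound is achieved by a structure with the same states and the same
  enforceable sets as $E_{n,m}$.
\end{theorem}

\begin{proof}
  The lower bound is Lemma~\ref{lem:lower}. For the upper bound put
  $\Lambda(x)=x\ln(1+n/x)$. This function is increasing, and
  $\Lambda(Cx)\le C\Lambda(x)$ for $C\ge1$. Since $T\le n$, we also
  have $T\le2\Lambda(T)$. So \eqref{eq:binom} gives
  \begin{equation}\label{eq:budget}
    \ln\binom{n+j}{j}=O(\Lambda(T))\qquad\text{whenever }j=O(T).
  \end{equation}
  The looping states contribute $m\le n$ transitions, and
  $\Lambda(T)\ge\Lambda(1)=\ln(1+n)$. It is therefore enough to achieve
  $\ln|P(q_0)|=O(\Lambda(T))$.

  If $T=m$, or if $n<150^3$, the structure $E_{n,m}$ itself will do.
  In the remaining case, $T$ is the maximum of the three terms and
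  $T<n$, so $r>n^{1/3}\ge150$. Let
  $r_0=\min\{r,\lfloor n^{2/3}\rfloor\}$. Then $r_0\ge150$, and both
  $n^2/r_0^3$ and $n/\sqrt{r_0}$ are at most $2T$. Put
  \[
    \alpha=\max\{n^2/r_0^4,\ r_0\},\qquad
    c=\lfloor r_0/2\rfloor,\qquad
    g=\min\{c,\ \lceil n/r_0^{3/2}\rceil\},
  \]
  and let $w$ be the least power of two with $w\ge600\sqrt\alpha$.

  We check \eqref{eq:conditions}. First, $w^2\ge\alpha\ge r_0\ge g$.
  Next, $\alpha^5\ge(n^2/r_0^4)\,r_0^4=n^2$, so $w^5\ge n\ge m$.
  Finally, $c\ge r_0/3$ gives
  $n/g\le\max\{3n/r_0,\,r_0^{3/2}\}\le3r_0\sqrt\alpha$. Hence
  $s=\lceil n/g\rceil\le4r_0\sqrt\alpha$, and
  \[
    25\lceil s/w\rceil\le25\,(r_0/150+1)\le r_0/3\le c .
  \]
  Lemmas~\ref{lem:construction}, \ref{lem:system} and~\ref{lem:powers}
  now provide a structure with $c+g\le r$ roles and the same
  enforceable sets as $E_{n,m}$.

  It remains to count its profiles at $q_0$. The committee has
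  $(m+2)^c\le(n+2)^{n^{2/3}}$ joint votes. The logarithm of this
  number is $O(\Lambda(T))$, because
  $\Lambda(T)\ge\Lambda(n^{2/3})\ge\frac13n^{2/3}\ln n$. Each crowd
  has $a=c+2w^2+2=O(\alpha)$ actions. If $\alpha=n^2/r_0^4$, then
  $g\alpha\le n^2/r_0^3\le2T$. If $\alpha=r_0$, then
  $g\le2n/r_0^{3/2}$ and $g\alpha\le2n/\sqrt{r_0}\le4T$. In both cases
  $ga=O(T)$. A joint vote of the crowds is a vector in $\Nat^{ga}$
  with sum at most $n$, so there are at most $\binom{n+ga}{ga}$ of
  them, and \eqref{eq:budget} applies.\qed
\end{proof}

For $m=n$ the theorem has four regimes.
\begin{center}
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{l@{\qquad}l}
    \toprule
    roles allowed & $\log\size(n,n,r)$\\ \midrule
    $r\le n^{1/3}$ & $\Theta(n)$\\
    $n^{1/3}\le r\le n^{2/5}$ & $\Theta\bigl((n^2/r^3)\log(1+r^3/n)\bigr)$\\
    $n^{2/5}\le r\le n^{2/3}$ & $\Theta\bigl((n/\sqrt r)\log n\bigr)$\\
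    $r\ge n^{2/3}$ & $\Theta(n^{2/3}\log n)$\\ \bottomrule
  \end{tabular}
\end{center}
The table concerns \emph{at most} $r$ roles. Actually using many more
than $n^{2/3}$ of them is harmful again.

\begin{corollary}\label{cor:roles}
  The smallest \acro{rcgs} equivalent to $E_{n,n}$ has size
  $2^{\Theta(n^{2/3}\log n)}$. In any equivalent structure of size
  $2^{O(n^{2/3}\log n)}$, the number of non-empty roles at the
  election state is $\Omega(n^{2/3})$ and $O(n^{2/3}\log n)$. Every
  equivalent \acro{cgs} has size at least $2^n$.
\end{corollary}

\begin{proof}
  The first claim is Theorem~\ref{thm:main}. Suppose that the election
  state has exactly $r$ non-empty roles. For each constant $C$ we have
  $\Lambda(Cn^{2/3})\sim\frac C3n^{2/3}\ln n$. So the size assumption
  and Lemma~\ref{lem:lower} force $T=O(n^{2/3})$, and hence
  $n/\sqrt r=O(n^{2/3})$. On the other hand, every non-empty role has
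  at least two actions by Lemma~\ref{lem:capacity}, so the size is at
  least $2^r$. This gives the upper bound on $r$ and the claim about
  \acro{cgs}s.\qed
\end{proof}

The same calculation locates the number of candidates at which
splitting starts to matter. For $m=O(n^{2/3})$, the one-role model
$E_{n,m}$ is within a polynomial of the optimum. If
$m/n^{2/3}\to\infty$, it is not.

\subsection{Model checking and scope}

Model checking a formula of length $l$ on an \acro{rcgs} $S$ takes time
$O(l|S|^2)$ \cite{DKPP12}. The transition table of our structure can
be written down in time polynomial in its size. Indeed, $F_{A,z}$
depends only on $z$ and on the number of members of $A$ in each role,
and there are at most $|P(q_0)|$ such tuples of numbers. As enforceable
sets are preserved, the construction can replace an election state
inside any larger model.

\begin{remark}\label{rem:trains}
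  Consider the full model of Example~\ref{ex:trains}, with a distinct
  letter for each winner's state. Its smallest equivalent \acro{rcgs}
  also has size $2^{\Theta(n^{2/3}\log n)}$. For the upper bound,
  replace the election state and leave the controller in a role of its
  own. For the lower bound, take an equivalent state and fix one
  action for the controller there. This does not increase the number
  of profiles. Every majority of the trains keeps its powers. No other
  set of trains can enforce a winner, since it could not do so even
  together with the controller. So we have an $n$-majority state for
  the trains, and Lemma~\ref{lem:lower} applies.
\end{remark}

\begin{remark}
  For odd $n$, Theorem~\ref{thm:main} holds with plurality replaced by
  any voting rule that always returns one of the $m$ candidates and
  lets every majority enforce any candidate. Under such a rule,
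  majorities can enforce every non-empty set of candidates, and
  minorities only the set of all candidates. Lemma~\ref{lem:lower}
  applies unchanged. For the upper bound, take the structure from the
  theorem and redirect outcome $0$ to candidate $1$, which preserves
  (E1).
\end{remark}

The saving does depend on comparing models by their formulas. The
translation between \acro{rcgs} and \acro{cgs} in \cite{DKPP12}
preserves more, namely the family $\mathit{force}(q,A)$ of the
\emph{exact} sets of outcomes that the various $A$-profiles leave
possible. Under that stricter requirement, the size stays exponential.

\begin{proposition}
  Let $|A|=n-1$. Any \acro{rcgs} with the same family
  $\mathit{force}(q_0,A)$ as $E_{n,n}$ has size $2^{\Omega(n)}$.
\end{proposition}

\begin{proof}
  Take $L\subseteq[n]$ with $2\le|L|\le(n-1)/2$. In $E_{n,n}$, let $A$
  give two votes to each candidate in $L$ and at most one to every
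  other candidate. The possible outcomes are then exactly
  $L\cup\{0\}$. There are $2^{\Omega(n)}$ choices of $L$, and each
  needs its own $A$-profile in the other structure. Adding a fixed
  action of the last agent maps $A$-profiles injectively to complete
  profiles.\qed
\end{proof}

\section{Conclusions, related and future work}
\label{sec:concl}

We have found the least size of a role-based model of a plurality
election with $3\le m\le n$, for every bound on the number of roles
and up to a constant factor in the exponent. Roles turn out to do two
jobs. They hide differences between agents, which is why they were
introduced. They also keep agents apart, so that a vote can be read
differently depending on who cast it. The smallest models need both.
Our results are asymptotic, and we have made no attempt to optimise
the large constants in the construction.

The closest work is \cite{DKPP12} and its successor \cite{PDKP13},
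which compare an \acro{rcgs} with the \acro{cgs} that has the same
transition function. Structures with a single role were subsequently
used to characterise a homogeneous fragment of \acro{atl} \cite{PD13}
and to reason about norms \cite{PDK14}. De Masellis and Goranko
\cite{DMG20} study homogeneous systems in which the number of agents
varies. Building a game with prescribed coalitional powers goes back
to Moulin and Peleg \cite{MP82} and, for logic, to Pauly \cite{Pau02}.
The parity rule in Lemma~\ref{lem:system} is a small instance of the
modulo games used in such constructions. When each role has one agent,
letting every majority enforce any of $m$ outcomes amounts to coding
against localized errors \cite{ABP93}. We know of no earlier study of
the trade-off between roles and size.

Several of our tools are borrowed. The long votes in
Lemma~\ref{lem:construction} come from the polynomial set systems of
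Kautz and Singleton \cite{KS64}, also familiar from Nisan and
Wigderson \cite{NW94}. Naming the least committee member as proxy is
the standard way to colour a Kneser graph. The proof of
Lemma~\ref{lem:capacity} follows B\'ar\'any's proof \cite{Bar78} of
the Lov\'asz--Kneser theorem \cite{Lov78}. Our map $\Phi$ is a
normalised variant of the one that Haviv \cite{Hav19} uses for exactly
orthogonal representations of Kneser graphs, and the last step is the
averaging argument behind the Johnson bound \cite{Joh62}. What we add
is the appearance of Kneser graphs among the roles of odd size, the
resulting limit on the number of agents in a role, and a protocol that
meets it.

Three questions remain open. One is the logarithmic gap in
Corollary~\ref{cor:roles} for the number of roles. Another is the
trade-off for qualified majorities, and for more candidates than
voters. The broadest is how much can be saved by splitting the role of
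an arbitrary one-role structure.

\end{document}
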